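# A SHARP DEGREE BARRIER FOR THE UNCONDITIONAL STABILITY OF DISCONTINUOUS GALERKIN APPROXIMATIONS OF MONOTONE SEMILINEAR PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem for a semilinear parabolic equation is discretized by conforming elements in space and by the exactly integrated discontinuous Galerkin method of degree $k$ in time. The nonlinearity $\phi$ is continuous and nondecreasing, with $\phi(0)=0$. We ask which estimates in $L^\infty[0,T;L^2]\cap L^2[0,T;H^1]$ hold unconditionally, that is, with constants independent of the time steps, the subspaces and the data. The a priori bound for the state always does. For $k\ge2$, Lipschitz dependence on the data, a symmetric error estimate for the state equation, and (for $\phi\in C^1$) the bound for the adjoint each hold unconditionally if and only if $\beta(\phi)>1-1/k$. Here $\beta(\phi)$ is a scale-invariant Hölder exponent of $s+\phi(s)$. Otherwise, for time step $\tau$ and sufficiently fine spatial meshes, the constants grow at least like $\tau^{-1/2}$. For $\phi$ with Lipschitz constant $\Lambda$, the stability constant is at most $C(1+\tau\Lambda)^{1/4}$, and the exponent is sharp for $k\ge2$.

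*AMS subject classification:* 65M60, 65M12, 49J20.

## 1. Introduction.

We study the discretization of the problem of minimizing

$$J(y,g)=\frac12\int_0^T\|y-U\|^2_{L^2(\Omega)}dt+\frac\alpha2\int_0^T\|g\|^2_{L^2(\Omega)}dt\tag{1.1}$$

over all pairs satisfying

$$\begin{cases}y_t-\operatorname{div}[A(x)\nabla y]+\phi(y)=f+g&\text{in }(0,T)\times\Omega,\\ y=0&\text{on }(0,T)\times\partial\Omega,\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, $A$ is bounded, symmetric and uniformly positive definite, and $\alpha>0$. The function $\phi$ is continuous and nondecreasing, with $\phi(0)=0$. The scheme is conforming in space and discontinuous Galerkin (DG) of degree $k$ in time, with all integrals evaluated exactly.

Chrysafinos and Karatzas [6] proved symmetric error estimates for this scheme in the norm of $X=L^\infty[0,T;L^2(\Omega)]\cap L^2[0,T;H^1(\Omega)]$. Their argument rests on bounds for the discrete state and adjoint at arbitrary times [6, Lemmas 4.4 and 4.10]. These bounds require Lipschitz conditions on $\phi$ and $\phi'$, and a time step that is small in terms of the Lipschitz constants, the data and $\alpha$.

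The energy estimates for (1.2) need no such conditions, because the semilinear term has a sign. The same is true of the scheme at the partition points, and hence at all times if $k\le1$. This suggests the following question. *For which nonlinearities does a scheme of higher degree keep these estimates between the partition points, with no restriction on the steps or the data?*

The a priori bound for the state survives for every $\phi$ and every $k$ (Theorem 4.2). For the other estimates, the answer depends on one number. Let $\psi(s)=s+\phi(s)$, and let $\beta(\phi)\in[0,1]$ be the supremum of the exponents $\beta\ge0$ for which there is a $K$ with

$$\frac{|\psi(S')|}{|\psi(S)|}\le K\Big(\frac{|S'|}{|S|}\Big)^\beta\qquad\text{for all bounded intervals }S'\subset S\subset\mathbb R.\tag{1.3}$$

Consider Lipschitz dependence of the discrete state on the data, the symmetric error estimate for the state equation, and the bound for the discrete adjoint when $\phi\in C^1$. They are stated precisely in Definition 3.1. For $k\ge2$, Theorem 5.5 shows that for each of them

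$$\text{the estimate holds unconditionally}\iff\beta(\phi)>1-\frac1k.$$

When the condition fails, the constants are at least $c\tau^{-1/2}$ for small uniform steps $\tau$ and sufficiently fine spatial meshes. For the two stability estimates, this is exactly the loss given by an inverse inequality in time.

| $\phi(s)$ | $\beta(\phi)$ | unconditionally stable degrees $k\ge2$ |
|---|---|---|
| nondecreasing polynomials; $\lvert s\rvert^{p-1}s$ with $p\ge1$ | $1$ | all |
| $\lvert s\rvert^{p-1}s$ with $0<p<1$ | $p$ | $k<1/(1-p)$ |
| $e^s-1$; $\sinh s$; $\max(s,0)^p$ with $p>1$ | $0$ | none |

The mechanism is visible for $k=2$. The bubble $b=t(1-t)$ produces no jumps, and $\int_0^1b'q\,dt=(q(0)-q(1))/6$ for every quadratic $q$. A large potential $\phi'(y_h)$ concentrated near both ends of the step can therefore cancel the time derivative of $b$ while dissipating almost nothing. Condition (1.3) with $\beta>1-1/k$ turns out to be exactly what prevents such concentration along polynomials of degree $k$.

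The data in our lower bounds depend on the discretization, so we do not claim divergence for a fixed smooth solution. Also, our error estimate takes the error in the control as an input and does not bound it.

### 1.1. Related results.

For linear equations, estimates at arbitrary times were obtained in [7] with discrete characteristic functions, and uniformly in the degree in [16]. The exponential interpolant was introduced in [8] for the Navier–Stokes equations. Semilinear control problems were treated, under step restrictions, in [5, 6], which are the closest earlier works. The survey [12] describes the current techniques based on weighted test functions. For $k=0$, error estimates without growth conditions are proved in [15]. Higher degrees are analyzed by maximal regularity in [1]. We know of no earlier necessary condition on $\phi$, nor of a threshold linking $\phi$ to $k$.

For Runge–Kutta methods, uniform stability of the stages under monotonicity alone is called BSI-stability [10]. It holds for the Radau IIA methods, which are DG schemes with Radau quadrature [13, Section IV.14]. Our results show that exact integration can destroy it. Dekker and Hairer [9] found that it can fail for Lobatto IIIC methods, whose nodes contain both endpoints. Lemma 5.3 is a counterpart of their observation.

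Several tools are borrowed. The test function $(t-t^{n-1})y_{ht}$ is classical [17, Chapter 12]. The error measure for the semilinear term follows the quasi-norms of Barrett and Liu [2]. Lemma 4.4 is in the spirit of the polynomial inequalities for doubling weights in [14]. Lemma 5.4 uses the familiar device of producing convex combinations by rapid oscillation.

### 1.2. Synopsis.

Section 2 fixes notation and computes $\beta(\phi)$ in examples. Section 3 describes the scheme and the three estimates. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the characterization, and ends with two examples in which the data are arbitrarily small.

## 2. Preliminaries.

We write $Q=(0,T)\times\Omega$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and those of $L^2(Q)$ carry the subscript $Q$. The same brackets denote the pairing of $L^1$ with $L^\infty$. We set

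$$V=L^2[0,T;H_0^1(\Omega)],\qquad V^*=L^2[0,T;H^{-1}(\Omega)],\qquad\|v\|_X^2=\|v\|^2_{L^\infty[0,T;L^2(\Omega)]}+\|v\|_V^2.$$

The form $a(u,v)=\int_\Omega A\nabla u\cdot\nabla v$ has coercivity constant $\eta$ and continuity constant $C_c$ for the full $H^1$ norm. Real polynomials of degree at most $k$ form the space $\mathcal P_k$, and $\|\cdot\|_\infty$ is the maximum norm on $[0,1]$.

**ASSUMPTION 2.1.** *Throughout, $\phi:\mathbb R\to\mathbb R$ is continuous and nondecreasing with $\phi(0)=0$. The data satisfy $y_0\in L^2(\Omega)$, $f\in V^*$ and $U,g\in L^2(Q)$.*

A *weak solution* of (1.2) is a function $y\in C[0,T;L^2(\Omega)]\cap V$ with $\phi(y)\in L^1(Q)$ and $y(0)=y_0$ such that, in distributions on $(0,T)$,

$$\frac d{dt}(y,v)+a(y,v)+(\phi(y),v)=\langle f+g,v\rangle\qquad\forall v\in H_0^1(\Omega)\cap L^\infty(\Omega).$$

A positive exponent in (1.3) makes $\psi$ quasisymmetric in the sense of [3]. We use this in the following form.

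**LEMMA 2.2.** *Let (1.3) hold with $\beta>0$, and let $0<\kappa<1$. Then $|\psi(S)|\le C(K,\beta,\kappa)|\psi(S')|$ whenever $S'\subset S$ and $|S'|\ge\kappa|S|$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $K\epsilon^\beta\le1/2$. Removing from an interval an end piece of relative length at most $\epsilon$ leaves at least half the length of its image. A number of such removals depending only on $\epsilon$ and $\kappa$ leads from $S$ to $S'$. □

**REMARK 2.3.** The entries of the table are obtained as follows.

(a) For nondecreasing polynomials, and for $|s|^{p-1}s$ with $p\ge1$, the maximum of $\psi'$ on any interval is bounded by a constant times its mean. Hence $\beta(\phi)=1$.

(b) For $\phi(s)=|s|^{p-1}s$ with $0<p<1$, the length $|\phi(S)|$ is comparable to $|S|R_S^{p-1}$, where $R_S=\sup_S|s|$. Since $|S'|/R_{S'}\le3|S|/R_S$, condition (1.3) holds with $\beta=p$. The intervals $[0,\epsilon]\subset[0,1]$ exclude larger exponents.

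(c) For $e^s-1$ and $\sinh s$, use $[R-1,R]\subset[0,R]$ with $R\to\infty$. For $\max(s,0)^p$ with $p>1$, use $[0,R]\subset[-R^p,R]$. In each case $\beta(\phi)=0$.

Growth conditions do not determine the index. Let $\phi'(s)=s^2\omega(\ln|s|)$, where $\omega\ge0$ is smooth, periodic and nonzero, but vanishes on an interval. This $\phi$ satisfies [6, Assumption 2.1] with $p=3$. It violates the conclusion of Lemma 2.2, so $\beta(\phi)=0$.

## 3. The discrete optimal control problem.

### 3.1. The scheme and its optimality system.

Let $0=t^0<\dots<t^N=T$ be any partition. Put $I_n=(t^{n-1},t^n]$, $Q_n=I_n\times\Omega$, $\tau_n=|I_n|$ and $\tau=\max_n\tau_n$. Let $U_h^n\subset H_0^1(\Omega)\cap L^\infty(\Omega)$ be any finite-dimensional subspaces, and set

$$\mathcal U_h=\{v:\ v|_{I_n}\in\mathcal P_k[I_n;U_h^n],\ n=1,\dots,N\}.$$

We write $v^n$ and $v^n_+$ for the left and right limits at $t^n$, and $[v^n]=v_+^n-v^n$, with the convention $v^0=0$. The DG form is

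$$\begin{aligned}B(u,v)&=\sum_{n=1}^N\Big(\int_{I_n}\big((u_t,v)+a(u,v)\big)dt+([u^{n-1}],v_+^{n-1})\Big)\\&=\sum_{n=1}^N\Big(\int_{I_n}\big(-(u,v_t)+a(u,v)\big)dt+(u^n,v^n)-(u^{n-1},v_+^{n-1})\Big).\end{aligned}$$

The discrete state $y_h\in\mathcal U_h$ for a control $g_h\in L^2(Q)$ solves

$$B(y_h,v)+(\phi(y_h),v)_Q=(y_0,v_+^0)+\int_0^T\langle f+g_h,v\rangle dt\qquad\forall v\in\mathcal U_h.\tag{3.1}$$

It exists and is unique, since the left side defines a continuous, strongly monotone operator on a finite-dimensional space. With the second expression for $B$, a weak solution also satisfies (3.1), with its own control $g$.

A *discrete optimal pair* is a global minimizer of $J(y_h,g_h)$ subject to (3.1). Such pairs exist, because one may restrict $g_h$ to $\mathcal U_h$, where the reduced cost is continuous and coercive. If $\phi\in C^1$, the control-to-state map is $C^1$ by the implicit function theorem. Every discrete optimal pair then has an adjoint $\mu_h\in\mathcal U_h$ with

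$$B(v,\mu_h)+(\phi'(y_h)\mu_h,v)_Q=(y_h-U,v)_Q\quad\forall v\in\mathcal U_h,\qquad\alpha g_h+\mu_h=0.\tag{3.2}$$

### 3.2. Unconditional estimates.

Let $P_n$ be the $L^2(\Omega)$ projection onto $U_h^n$. As in [6, 7], the projection $\mathbb P_hy\in\mathcal U_h$ is defined by

$$(\mathbb P_hy)^n=P_ny(t^n),\qquad\int_{I_n}(y-\mathbb P_hy,v)dt=0\quad\forall v\in\mathcal P_{k-1}[I_n;U_h^n].$$

The semilinear term and the changes of subspace are measured by

$$\rho(y,z)=\int_Q(\phi(y)-\phi(z))(y-z),\qquad\Sigma(y)=\sum_{1\le n<N,\ U_h^{n+1}\not\subset U_h^n}\|(I-P_n)y(t^n)\|^2.$$

**DEFINITION 3.1.** *We consider three estimates. The first concerns two solutions of (3.1):*

$$\|y_h-\tilde y_h\|_X\le\mathbf C\big(\|y_0-\tilde y_0\|+\|f-\tilde f\|_{V^*}+\|g_h-\tilde g_h\|_{V^*}\big).\tag{L}$$

*The second concerns a weak solution $y$ and a solution $y_h$ of (3.1) with the same $y_0$ and $f$:*

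$$\|y-y_h\|_X^2+\rho(y,y_h)\le\mathbf C^2\big(\|y-\mathbb P_hy\|_X^2+\rho(y,\mathbb P_hy)+\Sigma(y)+\|g-g_h\|_{V^*}^2\big).\tag{S}$$

*The third, considered only when $\phi\in C^1$, concerns discrete optimal pairs:*

$$\|\mu_h\|_X\le\mathbf C\|y_h-U\|_Q.\tag{A}$$

*An estimate holds unconditionally if one constant $\mathbf C$ serves for all partitions, subspaces, data and $\alpha>0$.*

## 4. Stability and symmetric error estimates.

Unless stated otherwise, constants $C$ in this section depend only on $k$, $\eta$ and $C_c$.

### 4.1. An auxiliary equation.

For $e\in\mathcal U_h$, define on $Q_n$

$$e^*(t,x)=e_n^*(x)=\sup_{s\in I_n}|e(s,x)|,\qquad\dot e=(t-t^{n-1})e_t.$$

Then $\dot e\in\mathcal U_h$. Scaling and equivalence of norms on $\mathcal P_k$ give

$$\begin{gathered}|\dot e|\le Ce^*,\qquad\|e^*\|_Q\le C\|e\|_Q,\qquad\|\dot e\|_V\le C\|e\|_V,\\(e_n^*)^2\le C\Big(|e^n|^2+\int_{I_n}e_t\dot e\,dt\Big).\end{gathered}\tag{4.1}$$

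**LEMMA 4.1.** *Let $e\in\mathcal U_h$, $F\in V^*$, $\xi,G\in L^1(Q)$ and $\gamma^n\in L^2(\Omega)$. Suppose that $\xi e\ge0$, that $\gamma^n\perp U_h^n$ for $n\ge1$, and that*

$$B(e,v)+(\xi,v)_Q=\sum_{n=0}^{N-1}(\gamma^n,v_+^n)+\int_0^T\langle F,v\rangle dt+(G,v)_Q\qquad\forall v\in\mathcal U_h.\tag{4.2}$$

*Put $D=\sum_n\|\gamma^n\|^2+\|F\|_{V^*}^2+\int_Q|G|e^*$. Then, for $n=1,\dots,N$,*

$$\|e^n\|^2+\|e_+^{n-1}\|^2+\|e\|_V^2+\int_Q\xi e\le CD,\tag{4.3}$$

$$\|e_n^*\|^2\le CD+C\Big|\int_{Q_n}\xi\dot e\Big|.\tag{4.4}$$

*Proof.* Take $v=e$ on $(0,t^n]$ and $v=0$ afterwards. The time derivative and the jumps contribute $\frac12\|e^n\|^2+\frac12\sum_{i<n}\|[e^i]\|^2$. Since $(\gamma^i,e_+^i)=(\gamma^i,[e^i])$, Young's inequality bounds the nodal values, the jumps and the two integrals. This gives (4.3).

Next take $v=\dot e$ on $I_n$ and $v=0$ elsewhere. As $\dot e_+^{n-1}=0$, we obtain

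$$\int_{Q_n}e_t\dot e\le C\|e\|_V^2+C\|F\|_{V^*}\|e\|_V+C\int_Q|G|e^*+\Big|\int_{Q_n}\xi\dot e\Big|.$$

Now (4.4) follows from (4.1) and (4.3). □

The difference $e=y_h-\tilde y_h$ satisfies (4.2) with $\xi=\phi(y_h)-\phi(\tilde y_h)$ and $G=0$. After reversing time, so does $e=\mu_h$, with $\xi=\phi'(y_h)\mu_h$ and $G=y_h-U$. In the latter case $D\le C\|y_h-U\|_Q\|\mu_h\|_Q$.

### 4.2. Estimates that do not involve the index.

**THEOREM 4.2.** *For every $k\ge0$, every partition and all subspaces, the solution of (3.1) satisfies*

$$\|y_h\|_X^2\le C\big(\|y_0\|^2+\|f\|_{V^*}^2+\|g_h\|_Q\|y_h\|_Q\big),$$

*with $C$ independent of $\phi$.*

*Proof.* Apply Lemma 4.1 with $e=y_h$, $\xi=\phi(e)$, $\gamma^0=y_0$, $F=f$ and $G=g_h$. Fix $n$, and let a bar denote the mean over $I_n$.

*Step 1: A scalar inequality.* We claim that, for almost every $x$,

$$\Big|\int_{I_n}\xi\,(\dot e-\overline{\dot e})\,dt\Big|\le C\int_{I_n}\xi\,(e-\bar e)\,dt.\tag{4.5}$$

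Rescale $I_n$ to $(0,1]$. We may assume that $e$ is not constant. Let $m$ be its median, and put $u=e-m$ and $w=\phi(e)-\phi(m)$. Let $u_\pm$ and $w_\pm$ be the integrals of their positive and negative parts.

The sets $\{u>0\}$ and $\{u<0\}$ have measure $1/2$, and on each of them $|u|$ and $|w|$ are similarly ordered. Chebyshev's integral inequality gives $\int wu\ge2w_+u_++2w_-u_-$. Therefore

$$\int\xi(e-\bar e)=\int wu-(w_+-w_-)(u_+-u_-)\ge(w_++w_-)(u_++u_-)=\|w\|_{L^1}\|u\|_{L^1}.$$

On the left of (4.5) we may replace $\xi$ by $w$. Since $\|\dot e\|_\infty\le C\|u\|_{L^1}$, the claim follows.

*Step 2: The mean values.* Let $v$ be $\bar e$ or $\overline{\dot e}$ on $I_n$, and zero elsewhere. By (4.2),

$$\int_{Q_n}\xi v=(e^{n-1}+\gamma^{n-1}-e^n,v)+\int_{I_n}\big(\langle F,v\rangle+(G,v)-a(e,v)\big)dt.$$

By (4.1) and (4.3), the modulus of this is at most $CD^{1/2}\|e_n^*\|+CD$. Integrating (4.5) over $\Omega$ and using (4.3), we obtain the same bound for $|\int_{Q_n}\xi\dot e|$. Then (4.4) gives $\|e_n^*\|^2\le CD$. □

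**THEOREM 4.3.** *Estimates* (L) *and* (A) *hold with*

1. *$\mathbf C=C$ if $k\le1$;*
2. *$\mathbf C=C(1+\max_n\tau_n^{-1/2})$ for every $k$;*
3. *$\mathbf C=C(1+\tau\Lambda)^{1/4}$ for every $k$, if $\phi$ has Lipschitz constant $\Lambda$.*

*Proof.* The first two assertions follow from (4.3). For $k\le1$, the value $e(t)$ is a convex combination of $e_+^{n-1}$ and $e^n$. In general, $\tau_n\|e_n^*\|^2\le C\|e\|_V^2$.

For the third, we have $|\xi|\le\Lambda|e|$. Fix $x$ and $\theta>0$. Where $|e|>\theta e_n^*$, we have $|\xi\dot e|\le C\theta^{-1}\xi e$. Elsewhere we use $|\xi\dot e|\le\tau\Lambda|e||e_t|$ and change variables, noting that a nonconstant polynomial takes each value at most $k$ times. Thus

$$\int_{I_n}|\xi\dot e|\,dt\le C\theta^{-1}\int_{I_n}\xi e\,dt+k\tau\Lambda\theta^2(e_n^*)^2.$$

Take $\theta=c(1+\tau\Lambda)^{-1/2}$ with $c$ small, and insert this into (4.4). The result is $\|e_n^*\|^2\le C(1+\tau\Lambda)^{1/2}D$. □

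### 4.3. Weights along polynomials.

In the rest of this section, $k\ge2$ and (1.3) holds with some $\beta\in(1-1/k,1]$. Constants may also depend on $K$ and $\beta$.

**LEMMA 4.4.** *There is a $\kappa=\kappa(k,K,\beta)\in(0,1)$ with the following property. Let $w\ge0$ be continuous on $\mathbb R$, with $\int_{S'}w\le K(|S'|/|S|)^\beta\int_Sw$ for all bounded intervals $S'\subset S$. Then, for all $z,e\in\mathcal P_k$,*

$$\int_0^1w(z(t))\,dt\le2\int_{\{t\in[0,1]:\ |e(t)|\ge\kappa\|e\|_\infty\}}w(z(t))\,dt.$$

*Proof.* Let $E=\{t\in[0,1]:|e(t)|<\kappa\|e\|_\infty\}$. The Remez inequality (A.2) gives $|E|\le4\kappa^{1/k}$, which settles the case of constant $z$.

Otherwise put $M=\|z'\|_\infty$ and $S=z([0,1])$. Markov's inequality (A.1) and a change of variables give

$$M\le k^2|S|,\qquad\int_Sw\le M\int_0^1w(z)\,dt.$$

Up to finitely many points, $E$ is the union of the sets

$$E_j=\{t\in E:\ 2^{-j-1}M<|z'(t)|\le2^{-j}M\},\qquad j\ge0.$$

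By (A.2) applied to $z'$, we have $|E_j|\le\ell_j:=4\min\{\kappa^{1/k},2^{-j/(k-1)}\}$. The number of components of $E_j$ is bounded in terms of $k$. On each component $z$ is monotone, and its image has length at most $k^22^{-j}\ell_j|S|$. Hence

$$\int_Ew(z)\,dt\le C\sum_{j\ge0}\frac{2^j}M(2^{-j}\ell_j)^\beta\int_Sw\le C\Big(\sum_{j\ge0}2^{j(1-\beta)}\ell_j^\beta\Big)\int_0^1w(z)\,dt.$$

The terms of the last series are at most $4\cdot2^{j(1-\beta k/(k-1))}$, which is summable because $\beta>1-1/k$. By dominated convergence the series tends to zero with $\kappa$. We choose $\kappa$ so that the total factor is at most $1/2$. □

**LEMMA 4.5.** *For all $z,e\in\mathcal P_k$, with $M=\|e\|_\infty$,*

$$M\int_0^1\big(\psi(z+M)-\psi(z-M)\big)dt\le C\int_0^1\big(\psi(z+e)-\psi(z)\big)e\,dt.$$

*Proof.* The weight $w(s)=\psi(s+M)-\psi(s-M)$ satisfies $\int_Sw=\int_{-M}^M|\psi(S+\sigma)|\,d\sigma$. By (1.3), Lemma 4.4 applies to it. Where $|e|\ge\kappa M$, Lemma 2.2 gives $Mw(z)\le C(\psi(z+e)-\psi(z))e$. □

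### 4.4. Symmetric error estimates.

**THEOREM 4.6.** *Let $k\ge2$, and let (1.3) hold with $\beta\in(1-1/k,1]$. Then* (L), (S) *and, if $\phi\in C^1$,* (A) *hold unconditionally. The constants depend only on $k,\eta,C_c,K,\beta$.*

*Proof. Step 1: Differences.* Suppose that (4.2) holds with $\xi=\phi(z+e)-\phi(z)$ for some $z\in\mathcal U_h$. Set

$$\mathcal W=\int_Qe^*\big(\psi(z+e^*)-\psi(z-e^*)\big)<\infty.$$

Apply Lemma 4.5 on each $I_n$ for almost every $x$. Together with (4.3), it gives $\mathcal W\le C\int_Q(\xi e+e^2)\le CD$. Also $\int_Q|\xi\dot e|\le C\mathcal W$. Thus (4.3) and (4.4) yield

$$\|e\|_X^2+\mathcal W\le CD.\tag{4.6}$$

Taking $z=\tilde y_h$ proves (L).

*Step 2: The error.* Take $z=\mathbb P_hy$ and $e=y_h-z$. The definition of $\mathbb P_h$ gives

$$B(y-z,v)=\int_0^Ta(y-z,v)\,dt-\sum_{n=1}^{N-1}\big((I-P_n)y(t^n),v_+^n\big).$$

The $n$th term of the sum vanishes if $U_h^{n+1}\subset U_h^n$. So (4.2) holds with

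$$\sum_n\|\gamma^n\|^2=\Sigma(y),\qquad\langle F,v\rangle=a(y-z,v)+(g_h-g,v),\qquad G=\phi(y)-\phi(z).$$

Let $R\ge1$. Where $e^*\le R|y-z|$, we have $|G|e^*\le R\,G\,(y-z)$. Elsewhere, the interval between $y$ and $z$ lies in $[z-e^*,z+e^*]$ and has relative length at most $1/R$. By (1.3),

$$\int_Q|G|e^*\le R\rho(y,z)+KR^{-\beta}\mathcal W.$$

For a large fixed $R$, the last term is absorbed in (4.6). This bounds $\|y-y_h\|_X^2+\mathcal W$ by the right side of (S).

It remains to bound $\rho(y,y_h)$. Where $|y-z|\le e^*$, its integrand is at most twice that of $\mathcal W$. Elsewhere both $y$ and $y_h$ lie within distance $|y-z|$ of $z$, and Lemma 2.2 bounds the integrand by $C(\psi(y)-\psi(z))(y-z)$. This proves (S).

*Step 3: The adjoint.* Let $e=\mu_h$ and $\xi=\phi'(y_h)\mu_h$, with time reversed. Lemma 4.4 with $w=\psi'$ gives

$$\int_Q|\xi\dot e|\le C\int_Q\psi'(y_h)(e^*)^2\le C\int_Q\psi'(y_h)e^2\le CD.$$

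Hence

$$\|\mu_h\|_X^2\le C\|y_h-U\|_Q\|\mu_h\|_Q,\tag{4.7}$$

which implies (A). □

We recover the bounds at arbitrary times of [6, Lemmas 4.4 and 4.10], without their step restrictions or Lipschitz hypotheses.

**COROLLARY 4.7.** *Let $C_{st}=\|y_0\|^2+\|f\|_{V^*}^2+\|U\|_Q^2$. For every $k$ and every $\phi$ as in Assumption 2.1, discrete optimal pairs satisfy $\|y_h\|_X^2\le C(1+\alpha^{-1/2})C_{st}$, with $C$ independent of $\phi$. If $\phi\in C^1$, and either $k\le1$ or $\beta(\phi)>1-1/k$, then also $\|\mu_h\|_X^2\le C\alpha^{1/2}C_{st}$.*

*Proof.* Comparison with the zero control gives $\|y_h-U\|_Q^2+\alpha\|g_h\|_Q^2\le CC_{st}$. Insert this into Theorem 4.2 and into (4.7), using $\mu_h=-\alpha g_h$. For $k\le1$, (4.7) follows directly from (4.3). □

**REMARK 4.8.** For $d=2$ and $\phi(s)=s^3$, the embedding $X\subset L^4(Q)$ controls $\rho$. With a fixed subspace and $g_h=g$, estimate (S) gives

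$$\|y-y_h\|_X\le C\big(1+\|y\|_X+\|\mathbb P_hy\|_X\big)\|y-\mathbb P_hy\|_X$$

for every $k\ge2$ and every partition, assuming only $y_0\in L^2(\Omega)$ and $f\in V^*$.

## 5. Lower bounds.

In this section $k\ge2$, the partition is uniform, and $U_h^n=U_h$ for all $n$.

**ASSUMPTION 5.1.** *As $h\to0$, every $v\in C_c^\infty(\Omega)$ is the limit in $H^1(\Omega)\cap L^\infty(\Omega)$ of functions $v_h\in U_h$.*

Lagrange elements on shape-regular meshes satisfy this assumption. Each construction takes place on a single time step. We rescale that step to $[0,1]$ and keep the letter $t$ for the new variable.

### 5.1. Concentration of the potential.

Since $\phi$ need not be differentiable, we use the averages

$$\phi_\varepsilon(s)=\int_0^1\phi(s+\varepsilon\sigma)\,d\sigma,\qquad\phi_\varepsilon'(s)=\frac{\phi(s+\varepsilon)-\phi(s)}\varepsilon\ge0.$$

**LEMMA 5.2.** *Suppose that $\beta(\phi)\le1-1/k$. For every $t_*\in\{0,\frac12,1\}$ and $\vartheta>0$, there are $\varepsilon>0$ and $z\in\mathcal P_k$ such that $\omega=\phi_\varepsilon'\circ z$ satisfies*

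$$\int_0^1\omega\,dt\ge\frac1\vartheta,\qquad\int_0^1(t-t_*)^2\omega\,dt\le\vartheta\int_0^1\omega\,dt.$$

*Proof.* Put $w=1+\phi_\varepsilon'$. Suppose, for a contradiction, that there is a $\gamma\in(0,1)$ with

$$\int_{-1}^1t^2w(z)\,dt\ge\gamma\int_{-1}^1w(z)\,dt\qquad\text{for all }\varepsilon>0,\ z\in\mathcal P_k.\tag{5.1}$$

Let $W(r)=\int_{-r}^rw(z)\,dt$ and $\sigma=(\gamma/2)^{1/2}$. Applying (5.1) to $z(rt)$ gives $\gamma W(r)\le\sigma^2W(r)+W(r)-W(\sigma r)$. That is, $W(\sigma r)\le(1-\gamma/2)W(r)$. By iteration there are $\nu\in(0,1)$ and constants, all depending only on $\gamma$, such that

$$W(r)\le Cr^\nu W(1)\le C'r^\nu\big(W(1)-W(\sigma)\big),\qquad0<r\le1.$$

Choose $z=s_0+Mt^j$ with $2\le j\le k$ and $M\ne0$, and put $S_r=z([-r,r])$. A change of variables gives

$$\int_{S_r}w\le j|M|r^{j-1}W(r),\qquad j|M|\sigma^{j-1}\big(W(1)-W(\sigma)\big)\le2\int_{S_1}w.$$

We combine these inequalities, note that $|S_r|/|S_1|=r^j$, and let $\varepsilon\to0$. The result is

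$$|\psi(S_r)|\le C\big(|S_r|/|S_1|\big)^{\beta_j}|\psi(S_1)|,\qquad\beta_j=1-\frac{1-\nu}j.\tag{5.2}$$

For even $j$, (5.2) covers all nested pairs of intervals with a common endpoint. Any nested pair is obtained by two such inclusions, so (1.3) holds with exponent $\beta_j$. In particular it holds with $\beta_2>0$, and Lemma 2.2 is available.

For odd $j$, (5.2) covers all concentric pairs. Given $S'\subset S$, apply it to $S'$ and the concentric interval of length $2|S|$. This interval contains $S$, so by Lemma 2.2 its image has length at most $C|\psi(S)|$. Again (1.3) holds with exponent $\beta_j$.

Taking $j=k$ contradicts $\beta(\phi)\le1-1/k$. So (5.1) fails for every $\gamma$.

Take a violating pair $(\varepsilon,z)$ with $\gamma\le1/6$. Since $w\ge1$, we have $\int_{-1}^1w(z)>2/(3\gamma)\ge4$. Thus $\omega=w(z)-1$ satisfies

$$\int_{-1}^1\omega\,dt\ge\frac1{3\gamma},\qquad\int_{-1}^1t^2\omega\,dt\le2\gamma\int_{-1}^1\omega\,dt.$$

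For $t_*=\frac12$, map $[-1,1]$ affinely onto $[0,1]$. For $t_*\in\{0,1\}$, restrict to the half of $[-1,1]$ that carries more mass, and map it onto $[0,1]$ so that $0$ goes to $t_*$. Choosing $\gamma$ small finishes the proof. □

### 5.2. An auxiliary scalar problem.

For $0\le c\in L^1(0,1)$, define

$$\mathsf B_c(u,q)=\int_0^1(u'+cu)q\,dt+u(0)q(0).$$

Let $\{t_i\}=\{0,1\}$ for even $k$, and $\{t_i\}=\{0,\frac12,1\}$ for odd $k$. We consider potentials

$$c=c_*+\sum_ic_i,\qquad c_i\ge0,\qquad\int_0^1c_i\,dt=m,\qquad\int_0^1(t-t_i)^2c_i\,dt\le\frac1m,\tag{5.3}$$

where $m\ge1$ and $c_*\ge0$ are constants. We put $\delta=1/m+c_*$.

**LEMMA 5.3.** *There are $b\in\mathcal P_k$, a polynomial $\zeta$ and a constant $C$, all depending only on $k$, with the following properties. First, $\int_0^1b^2=1$, $\zeta(1)=0$, and $\zeta$ is orthogonal to $\mathcal P_{k-1}$ on $(0,1)$. Second, for every $c$ of the form (5.3) there is a $q^*\in\mathcal P_k$ with*

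$$\|q^*-b\|_\infty\le C\delta,\qquad|\mathsf B_c(\zeta,q^*)-1|\le C\delta,\qquad|\mathsf B_c(u,q^*)|\le C\delta\|u\|_\infty\quad\forall u\in\mathcal P_k.$$

*Proof.* The space $Z$ of polynomials in $\mathcal P_k$ that vanish at the $t_i$ has odd dimension, and $\mathsf B_0$ is skew-symmetric on it. So there is a normalized $b\in Z$ with $\int_0^1b'q=0$ for all $q\in Z$. Hence there are numbers $a_i$ with

$$-\mathsf B_0(u,b)=\int_0^1b'u\,dt=\sum_ia_iu(t_i)\qquad\forall u\in\mathcal P_k.\tag{5.4}$$

The choices $u=b'$ and $u=1$ show that the $a_i$ are not all zero and that their sum is zero. Thus $a_i\ne0$ for some $t_i\ne1$.

Point values and moments are linearly independent functionals on the space of all polynomials. We can therefore choose $\zeta$ with the stated conditions and $\sum_ia_i\zeta(t_i)=1$. Integration by parts shows that $\mathsf B_0(\zeta,q)=0$ for all $q\in\mathcal P_k$.

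By (5.3) and the Cauchy–Schwarz inequality, $\int|t-t_i|c_i\le1$, and so $|\int c_ib|\le C$. Choose $r\in\mathcal P_2$ with $r(t_i)=a_i-\int c_ib$ and $\|r\|_\infty\le C$. Set $q^*=b+r/m$. For any $u\in C^1[0,1]$,

$$\int c_ibu=u(t_i)\int c_ib+O(m^{-1})\|u\|_{C^1},\qquad\frac1m\int c_iru=r(t_i)u(t_i)+O(m^{-1})\|u\|_{C^1}.$$

The first relation uses $b(t_i)=0$ and the second moment in (5.3). Summing over $i$ gives

$$\mathsf B_c(u,q^*)=\mathsf B_0(u,b)+\sum_ia_iu(t_i)+O(\delta)\|u\|_{C^1}.$$

The first two terms on the right cancel for $u\in\mathcal P_k$, by (5.4). For $u=\zeta$ their sum is $1$. □

### 5.3. Transfer to the semilinear equation.

On the rescaled first step, the left side of (3.1) is

$$\mathcal N(y;v)=\int_0^1\big((y_t,v)+\tau a(y,v)+\tau(\phi(y),v)\big)dt+(y(0),v(0)).$$

Let $\chi$ be a Dirichlet eigenfunction, with $a(\chi,\cdot)=\lambda(\chi,\cdot)$ and $\|\chi\|=1$. Given finitely many $z_i\in\mathcal P_k$, $\varepsilon_i>0$ and $\theta_i\ge0$ with $\sum\theta_i=1$, put

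$$c=\tau\lambda+\tau\sum_i\theta_i\,\phi_{\varepsilon_i}'\circ z_i.\tag{5.5}$$

**LEMMA 5.4.** *Let Assumption 5.1 hold. Fix $\tau$, a potential (5.5), and finitely many polynomials $u$. There are $s_h>0$, $\chi_h\in U_h$ and $Y_h\in\mathcal P_k[0,1;U_h]$ such that, as $h\to0$, $\chi_h\to\chi$ in $H^1(\Omega)$ and, for each $u$,*

$$\frac\tau{s_h}\big(\phi(Y_h+s_hu\chi_h)-\phi(Y_h)\big)\to(c-\tau\lambda)u\chi\quad\text{in }L^2[0,1;H^{-1}(\Omega)].\tag{5.6}$$

*If $\phi\in C^1$, one can also arrange that $\tau\phi'(Y_h)u\chi_h$ has the same limit.*

*Proof.* Split $[0,1)$ into intervals of lengths $\theta_i$. For $\sigma$ in the $i$th interval, put $Y(t,\sigma)=z_i(t)+\varepsilon_il_i(\sigma)$, where $l_i$ maps that interval affinely onto $[0,1)$. Extend $Y$ periodically in $\sigma$. Then

$$\Phi(t,r):=\int_0^1\phi(Y(t,\sigma)+r)\,d\sigma=\sum_i\theta_i\phi_{\varepsilon_i}(z_i(t)+r)$$

is $C^1$, and $\tau\partial_r\Phi(t,0)=c(t)-\tau\lambda$. Put $Y^j(t,x)=Y(t,jx_1)$. We take three successive limits.

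First fix $j$ and $s\ge0$. The function $\chi$ is bounded (Appendix A). By truncation, density and Assumption 5.1, there are uniformly bounded $\chi_h\in U_h$ tending to $\chi$ in $H^1$. Likewise there are uniformly bounded $Y_h^j\in\mathcal P_k[0,1;U_h]$ tending to $Y^j$ in $L^2$. Hence $\phi(Y_h^j+su\chi_h)\to\phi(Y^j+su\chi)$ in $L^2$ as $h\to0$.

Next let $j\to\infty$. For every $t$,

$$\phi(Y^j+su\chi)\rightharpoonup\Phi(t,su(t)\chi)\quad\text{weakly in }L^2(\Omega).$$

With a simple function in place of $\chi$, this is the weak convergence of periodic functions to their mean. The general case follows by uniform approximation of $\chi$. By compactness the convergence is strong in $H^{-1}(\Omega)$, and by bounded convergence it holds in $L^2[0,1;H^{-1}(\Omega)]$.

Finally, $\tau s^{-1}(\Phi(t,su\chi)-\Phi(t,0))\to(c-\tau\lambda)u\chi$ uniformly as $s\to0$. A diagonal choice of $s$ and $j$ gives (5.6). For $\phi\in C^1$, apply the first two limits to $\phi'(Y_h^j)u\chi_h$ as well. □

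For each of the chosen polynomials $u$, the lemma gives

$$\mathcal N(Y_h+s_hu\chi_h;v)-\mathcal N(Y_h;v)=s_h\Big(\mathsf B_c\big(u,(v,\chi)\big)+o(1)\|v\|_{L^2[0,1;H^1]}\Big),\tag{5.7}$$

uniformly in $v\in\mathcal P_k[0,1;U_h]$. Here $(v,\chi)$ is the polynomial $t\mapsto(v(t),\chi)$.

On $\mathcal P_k[0,1;U_h]$, the operator $\mathcal N$ is strongly monotone in the $L^2[0,1;H^1]$ norm, with constant $\tau\eta$ independent of $h$. Suppose that $u\in\mathcal P_k$, and that a discrete function $w_h$ satisfies (5.7) in place of $Y_h+s_hu\chi_h$. Subtracting the two relations and testing with the difference gives

$$s_h^{-1}(w_h-Y_h)\to u\chi\quad\text{in }L^\infty[0,1;L^2(\Omega)].\tag{5.8}$$

### 5.4. The characterization.

**THEOREM 5.5.** *Let $k\ge2$, and let $\phi$ satisfy Assumption 2.1. Each of the estimates* (L), (S) *and, if $\phi\in C^1$,* (A) *holds unconditionally if and only if $\beta(\phi)>1-1/k$.*

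*Suppose that $\beta(\phi)\le1-1/k$ and that Assumption 5.1 holds. Then there are $c_0,\tau_0>0$ such that, for every uniform step $\tau\le\tau_0$ and all $h\le h_0(\tau)$, each estimate requires*

$$\mathbf C\ge c_0\tau^{-1/2}.$$

*For* (L) *this remains true if only the control is perturbed and the perturbation is measured in $L^2(Q)$. For* (A) *it is true for every fixed $\alpha>0$.*

*Proof.* Theorem 4.6 gives sufficiency, so it is enough to prove the lower bounds. Constants may now depend on $\phi$ and $\Omega$, but not on $\tau$ or $h$.

*Step 1: The potential.* Let $m=1/\tau$, and let $\lambda$ be the first eigenvalue. Apply Lemma 5.2 at each $t_i$ with $\vartheta=\tau^2/3$, obtaining $\omega_i=\phi_{\varepsilon_i}'\circ z_i$. Set

$$\theta_i=\frac m{\tau\int_0^1\omega_i\,dt}\le\frac13.$$

Give the remaining weight to $z=0$ and $\varepsilon=1$, for which $\phi_\varepsilon'(z)=\phi(1)$. Then (5.5) has the form (5.3), with $c_i=\tau\theta_i\omega_i$ and $\delta\le C\tau$.

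The form $\mathsf B_c$ is positive definite on $\mathcal P_k$. Define $u_1,u_2\in\mathcal P_k$ by

$$\mathsf B_c(u_1,q)=\int_0^1bq\,dt,\qquad\mathsf B_c(u_2,q)=\mathsf B_c(\zeta,q)\qquad\forall q\in\mathcal P_k.$$

For $q=q^*$, both right sides equal $1+O(\delta)$. So for small $\delta$, Lemma 5.3 gives

$$\|u_1\|_\infty,\ \|u_2\|_\infty\ge\frac1{C\delta}.\tag{5.9}$$

Apply Lemma 5.4 to $u_1$, $u_2$, $\zeta$ and $q^*$. Extend $Y_h$ beyond the first step by its final value.

*Step 2: Estimate* (L). Take $y_0=0$ and $f=0$, and choose $g_h\in\mathcal U_h$ so that the discrete state is $Y_h$. Let $\tilde g_h=g_h+s_h\tau^{-1}b\chi$ on the first step, and $\tilde g_h=g_h$ afterwards. Then

$$\mathcal N(\tilde y_h;v)-\mathcal N(Y_h;v)=s_h\mathsf B_c\big(u_1,(v,\chi)\big).$$

By (5.8) and (5.9), for small $h$,

$$\|\tilde y_h-Y_h\|_X\ge\frac{s_h}{C\delta},\qquad\|\tilde g_h-g_h\|_Q=s_h\tau^{-1/2}.\tag{5.10}$$

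Since $\delta\le C\tau$ and $\|\cdot\|_{V^*}\le\|\cdot\|_Q$, the claim follows.

*Step 3: Estimate* (S). Let $y=Y_h+s_h\zeta\chi_h$ on the first step, and $y=Y_h$ afterwards. This function is continuous in time, since $\zeta(1)=0$. It is a weak solution for $g=0$, with $y_0$ and $f$ defined by (1.2). Moreover $\mathbb P_hy=Y_h$ and $\Sigma(y)=0$.

With $g_h=0$, we have $\mathcal N(y_h;v)=\mathcal N(y;v)$. By (5.7) for $\zeta$, the definition of $u_2$, and (5.8), we get $s_h^{-1}(y_h-Y_h)\to u_2\chi$ on the first step. For small $\tau$, and then small $h$, it follows that

$$\|y-y_h\|_X^2\ge\frac{s_h^2}{C\tau^2}.$$

On the other hand, $\|y-\mathbb P_hy\|_X^2\le Cs_h^2$, and (5.6) gives

$$\rho(y,\mathbb P_hy)=s_h^2\Big(\int_0^1(c-\tau\lambda)\zeta^2dt+o(1)\Big)\le\frac{Cs_h^2}\tau.$$

Hence $\mathbf C^2\ge1/(C\tau)$.

*Step 4: Estimate* (A). Take $y_0=0$, and choose $f$ so that $Y_h$ is the uncontrolled discrete state. Let $\mathcal G:L^2(Q)\to L^2(Q)$ be the derivative of the control-to-state map at zero. Its adjoint $\mathcal G^*$ solves the adjoint equation with potential $\phi'(Y_h)$.

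By Lemma 5.3 there is an $r\in\mathcal P_k$ with $\|r\|_\infty\le C\tau$ and $\mathsf B_c(u,q^*)=\int_0^1ru$ for all $u\in\mathcal P_k$. Let $R=\tau^{-1}r\chi$ on the first step, and $R=0$ afterwards. Then $\|R\|_Q\le C\tau^{1/2}$, and $\mathcal G^*R$ vanishes after the first step.

By the last assertion of Lemma 5.4, $q^*\chi_h$ satisfies the equation for $\mathcal G^*R$ on the first step, up to a residual $o(1)\|v\|_{L^2[0,1;H^1]}$. Coercivity gives $\mathcal G^*R\to q^*\chi$ there. So $\|\mathcal G^*R\|_X\ge1/2$ for small $\tau$ and then small $h$.

Fix such an $h$. To realize this ratio at an optimal pair, take the target

$$U=Y_h-\epsilon(I+\alpha^{-1}\mathcal G\mathcal G^*)R$$

and let $\epsilon\to0$. Comparison with the zero control shows that every discrete optimal pair has $g_h=O(\epsilon)$ and $y_h-U=O(\epsilon)$. Put $R_\epsilon=(y_h-U)/\epsilon$. From (3.1) and (3.2),

$$\mu_h/\epsilon=\mathcal G^*R_\epsilon+o(1),\qquad(y_h-Y_h)/\epsilon=-\alpha^{-1}\mathcal G\mathcal G^*R_\epsilon+o(1).$$

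Therefore $(I+\alpha^{-1}\mathcal G\mathcal G^*)(R_\epsilon-R)\to0$. It follows that $R_\epsilon\to R$ and $\mu_h/\epsilon\to\mathcal G^*R$. So (A) requires $\mathbf C\ge\|\mathcal G^*R\|_X/\|R\|_Q\ge c_0\tau^{-1/2}$. □

By Theorem 4.3(2), the order $\tau^{-1/2}$ is exact for (L) and (A).

### 5.5. Two examples with small data.

The first example is the penalty term of an obstacle problem. It shows that the exponent in Theorem 4.3(3) is sharp.

**PROPOSITION 5.6.** *Let $k\ge2$ and $\phi(s)=\Lambda\max(s,0)$, and let Assumption 5.1 hold. There are $\tau_0,L_0>0$, independent of $\Lambda$, with the following property. For uniform steps $\tau\le\tau_0$ with $\tau\Lambda\ge L_0$, and for $h\le h_0(\tau,\Lambda)$, the best constant in* (L) *is comparable to*

$$\min\{(\tau\Lambda)^{1/4},\tau^{-1/2}\},$$

*with factors independent of $\tau$, $h$ and $\Lambda$. The same holds if the data are restricted to any ball around zero.*

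*Proof.* The upper bound is Theorem 4.3. For the lower bound, put $L=\tau\Lambda$, $\varepsilon_i=1/L$ and $z_i=-(t-t_i)^2$. Then

$$\tau\phi_{\varepsilon_i}'(z_i)=L\max\{1-L(t-t_i)^2,0\}.$$

This function is supported in $|t-t_i|\le L^{-1/2}$, and for $L\ge4$ its integral over $[0,1]$ is at least $\frac23L^{1/2}$. So (5.3) holds with $m=\frac29L^{1/2}$ and suitable $\theta_i\le\frac13$. Give the remaining weight to $z=-1$ and $\varepsilon=1$, so that $c_*=\tau\lambda$.

Let $\lambda$ be the least eigenvalue with $\tau\lambda\ge1/m$. Ratios of consecutive eigenvalues are bounded, so $\delta\le2\tau\lambda\le C\max\{1/m,\tau\}$. This is small for suitable $\tau_0$ and $L_0$, and the derivation of (5.9) and (5.10) applies with constants independent of $\Lambda$. Since $\|\chi\|_{H^{-1}}\le C\lambda^{-1/2}$, we obtain

$$\mathbf C\ge\frac{(\tau\lambda)^{1/2}}{C\delta}\ge\frac1C\min\{m^{1/2},\tau^{-1/2}\}.$$

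The last assertion follows from the positive homogeneity of $\phi$. □

The second example has a fixed smooth nonlinearity and uses no spatial oscillation.

**PROPOSITION 5.7.** *Let $d=k=2$ and $\phi(s)=e^s-1$, and let Assumption 5.1 hold. Then* (L) *does not hold with a constant independent of $\tau$ and $h$, even if the initial values and controls vanish and $f,\tilde f$ are restricted to an arbitrarily small ball around zero in $V^*$.*

*Proof.* Fix a large $m$, and take $z=s_0-Mt(1-t)$. Choose first $M$ large and then $s_0$, so that $c=e^z$, split at $t=\frac12$, satisfies (5.3) with $c_*=0$.

Let $\pi$ be the $L^2(0,1)$ projection onto $\mathcal P_2$. For $u\in\mathcal P_2$, define $\partial u\in\mathcal P_2$ by $\int_0^1(\partial u)q=\mathsf B_0(u,q)$ for all $q\in\mathcal P_2$. Since $c$ is symmetric about $\frac12$, Lemma 5.3 shows that $u(t)=q^*(1-t)$ satisfies

$$\|\partial u+\pi(cu)\|_\infty\le C/m,\qquad\tfrac12\le\|u\|_\infty\le C.$$

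We may assume that $0\in\Omega$. Let $\chi=\partial_{x_1}\chi_0$ for a nonzero $\chi_0\in C_c^\infty(\mathbb R^2)$. Choose $\theta\in C_c^\infty(\mathbb R^2;[0,1])$ equal to $1$ on the support of $\chi$. Put $r=(m\tau)^{1/2}$. On the rescaled last step, set

$$Y=\big(z(t)+\ln(1/\tau)\big)\theta(x/r),\qquad E=u(t)\chi(x/r),$$

$$f=\tau^{-1}\partial Y-\operatorname{div}(A\nabla Y)+\phi(Y),\qquad F=\tau^{-1}\partial E-\operatorname{div}(A\nabla E)+\pi(\phi'(Y)E).$$

All four functions are taken to be zero on the earlier steps.

We have $\phi'(Y)E=\tau^{-1}cE$, $\|\chi(\cdot/r)\|_{H^{-1}}\le Cr^2$ and $\|\chi(\cdot/r)\|_{H^1}\le C$. Hence

$$\|F\|_{V^*}\le C\tau^{1/2}\Big(\frac{r^2}{m\tau}+1\Big)\le C\tau^{1/2},\qquad\|E\|_X\ge\frac{(m\tau)^{1/2}}C.$$

The embedding $L^{4/3}(\Omega)\subset H^{-1}(\Omega)$ gives

$$\|f\|_{V^*}\le C_m\tau^{1/2}|\ln\tau|\,(\tau^{-1}r^{3/2}+1)\to0\qquad\text{as }\tau\to0.$$

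For small $h$, these bounds persist when $\theta(\cdot/r)$ and $\chi(\cdot/r)$ are replaced by their approximations in $U_h$. Then $Y$ is the discrete state for $f$, and $E$ is its derivative in the direction $F$. Taking $\tilde f=f+sF$ with $s\to0$ gives $\mathbf C\ge m^{1/2}/C$, and $m$ was arbitrary. □

## 6. Conclusion.

For exactly integrated DG schemes, monotonicity alone bounds the discrete state at all times. For $k\ge2$, differences of states, adjoints and errors satisfy the unconditional estimates of Definition 3.1 precisely when $\beta(\phi)>1-1/k$. The step restrictions in the stability bounds of [6] can thus be dropped for all nondecreasing polynomials and all odd superlinear powers. In contrast, for $k\ge2$ and $\tau\to0$, a bound on $\tau\Lambda$ is necessary and sufficient for (L) to hold uniformly over all subspaces and all nondecreasing $\phi$ with Lipschitz constant $\Lambda$.

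## Appendix A. Quoted results on polynomials and eigenfunctions.

Let $j\ge1$ and $0\ne q\in\mathcal P_j$. The inequalities of Markov and Remez [4, Section 5.1] imply

$$\|q'\|_\infty\le j^2\,|q([0,1])|,\tag{A.1}$$

$$\big|\{t\in[0,1]:|q(t)|\le\epsilon\|q\|_\infty\}\big|\le4\epsilon^{1/j}\qquad(\epsilon>0).\tag{A.2}$$

The Dirichlet eigenfunctions of $-\operatorname{div}(A\nabla\cdot)$ are bounded [11, Theorem 8.15]. By the min–max principle and comparison with cubes inside and around $\Omega$, the $j$th eigenvalue is comparable to $j^{2/d}$. In particular, ratios of consecutive eigenvalues are bounded.
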